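\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\El}{\mathbb{E}}
\newcommand{\Rig}{\mathcal{R}}
\newcommand{\Inc}{\mathcal{B}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\sg}{\nabla^{s}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Failure of unique continuation and infinite minimal control time for smooth three-dimensional elastic systems with arbitrarily weak anisotropy}
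\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that unique continuation fails for the three-dimensional system of linear elasticity, for some $C^\infty$ stiffness tensors arbitrarily close to any given constant, positive definite, isotropic one.
We then construct a smooth elastic body with a compactly supported eigenfunction. Its density is strongly heterogeneous, but its ratio of stiffness to density is arbitrarily close to that isotropic tensor.
The minimal time for the exact controllability of this body from its whole boundary is infinite, although it becomes finite when a lower-order coupling term is removed.
The proof combines a chain of evanescent waves in the manner of Pli\'s, corrections within the class of elasticity tensors, and resonant inclusions.
\end{abstract}

\section{Introduction and main results}

This paper deals with the boundary controllability of the system of linear elastodynamics:
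\begin{equation}\label{syst}
\left\{\begin{array}{ll}
\rho(x)\,\partial_t^2 y=\dive\big(\rho(x)A(x)\sg y\big) & \text{in } (0,+\infty)\times\Omega,\\
y=u & \text{on } (0,+\infty)\times\partial\Omega,\\
(y,\partial_t y)(0)=(y^0,y^1) & \text{in } \Omega.
\end{array}\right.
\end{equation}
The set $\Omega\subset\R^3$ is open, connected, of class $C^\infty$, and contained in the ball of center $0$ and radius $R$. Its outward normal is $\nu$.
The unknown $y(t,x)\in\R^3$ is the displacement, the symmetric part $\sg y$ of its gradient is the strain, and $u$ is the control.

Let $\Sym$ be the space of real symmetric $3\times3$ matrices, with the inner product $E:E'=\tr(EE')$.
Let $\El$ be the space of self-adjoint linear maps of $\Sym$. This is the usual $21$-dimensional space of elasticity tensors.
The density $\rho\in C^\infty(\overline\Omega)$ is positive, and $A\in C^\infty(\overline\Omega;\El)$ is positive definite at every point. The stiffness tensor of the body is $\rho A$.
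We fix once and for all two constants $\lambda,\mu$ and the homogeneous isotropic tensor
\begin{equation}\label{iso}
A^0E=\lambda(\tr E)\,\mathrm{Id}+2\mu E,\qquad \mu>0,\quad 3\lambda+2\mu>0.
\end{equation}

In the variables $V=\partial_ty$ and $\Sigma=A\sg y$, the equation in \eqref{syst} is a first-order symmetric hyperbolic system:
$$
\partial_tV=\dive\Sigma+\Sigma\,\nabla\log\rho,\qquad A^{-1}\partial_t\Sigma=\sg V.
$$
Thus the speeds, rays and polarizations depend on $A$ alone, while $\rho$ only contributes a bounded internal coupling term.

System \eqref{syst} is well-posed in $H=L^2(\Omega)^3\times H^{-1}(\Omega)^3$ for controls $u\in L^2((0,T)\times\partial\Omega)^3$ (see Section \ref{sect abst}). It is called:
\begin{itemize}
\item exactly controllable in time $T$ if, from every initial state, the set of reachable states $(y,\partial_ty)(T)$ is $H$;
\item approximately controllable in time $T$ if this set is always dense in $H$.
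\end{itemize}
The minimal control time is
$$
\Tinf(A,\rho)=\inf\{T>0:\ \eqref{syst}\text{ is exactly controllable in time }T\}\in[0,+\infty].
$$

For one-dimensional systems $\partial_ty=\Lambda(x)\partial_xy+M(x)y$ in which all the components entering at one end are controlled, the study of the minimal time goes back to Russell \cite{Rus78}.
Hu and Olive \cite{HO21} computed this time and proved that it does not depend on the internal coupling $M$, provided that two speeds that meet are identical.
Their argument has two parts. At high frequency, $M$ only produces a compact error. At low frequency, the Fattorini-Hautus test must be checked: no eigenfunction may be invisible from the controlled boundary.
In dimension one, this test follows from the uniqueness theorem for ordinary differential equations (see also \cite[Section 4.2]{HO26}).

We ask here whether such a principle survives for elasticity, the basic multidimensional system with several speeds.
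For constant coefficients, the multiplier method gives a finite control time, in the isotropic case \cite{Lio88} as well as in the anisotropic case \cite{AK99}.
When $A$ is close to $A^0$, the same method settles the high frequencies for every $\rho$ (Proposition \ref{prop dicho} below).
What remains is the unique continuation property: does a solution of
\begin{equation}\label{eig}
\dive(\rho A\sg v)+\omega^2\rho v=0
\end{equation}
in a connected open set vanish identically as soon as it vanishes on a nonempty open subset?

This question has a long history.
The answer is positive for smooth isotropic bodies \cite{Wec69,DR93}; see \cite{AITY98,AM01} for less regular coefficients.
There are positive results for models with residual stress \cite{NW03} and, under additional assumptions, for anisotropic bodies in dimension two \cite{NW06}.
For general anisotropy in dimension three, Calder\'on's theorem \cite{Cal58} is obstructed by multiple complex characteristics.
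Works on inverse problems such as \cite{dHNZ18,CNO19} consider piecewise analytic or piecewise constant tensors, for which Holmgren's theorem is available.

On the negative side, Pli\'s \cite{Pli61} found a scalar fourth-order elliptic equation in $\R^3$ with smooth coefficients and a compactly supported solution; see also \cite{Hor75}.
These constructions absorb their errors in freely chosen lower-order coefficients, which \eqref{eig} does not have.
For real scalar second-order elliptic equations there are counterexamples with H\"older coefficients \cite{Pli63,Mil74}, including compactly supported eigenfunctions \cite{Fil01}, but none with Lipschitz coefficients.
As far as we know, the question was open for three-dimensional elasticity with smooth coefficients.

Our first result answers it in the negative, already for static solutions and for arbitrarily weak anisotropy.

\begin{theorem}\label{thm ucp}
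Let $A^0$ be as in \eqref{iso}, $N\in\N$ and $\delta>0$.
There exist a positive definite $A\in C^\infty(\overline\Omega;\El)$ with $\norm{A-A^0}_{C^N}\le\delta$, and a solution $v\in C^\infty(\overline\Omega)^3$ of
$$\dive(A\sg v)=0\quad\text{in }\Omega,$$
that vanishes on a nonempty open subset of $\Omega$ but is not identically zero.
\end{theorem}

The main result is that this local phenomenon can be completed into a vibration that never reaches the boundary.

\begin{theorem}\label{main thm}
Let $A^0$ be as in \eqref{iso}, $N\in\N$ and $\delta>0$.
There exist a positive definite $A\in C^\infty(\overline\Omega;\El)$ with $\norm{A-A^0}_{C^N}\le\delta$, and $\rho\in C^\infty(\overline\Omega)$ with $\rho\ge1$, such that $(A,\rho)=(A^0,1)$ outside a compact subset of $\Omega$ and:
\begin{enumerate}[(i)]
\item\label{m1} For some $\omega>0$, equation \eqref{eig} has a nonzero solution $v\in C_c^\infty(\Omega)^3$.
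\item\label{m2} System \eqref{syst} is not approximately controllable in any time. In particular, $\Tinf(A,\rho)=+\infty$.
\item\label{m3} $\Tinf(A,1)\le 2R/\sqrt\mu+\delta$ and $\Tinf(A^0,\rho)\le 2R/\sqrt\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}
The systems $(A,1)$ and $(A,\rho)$ differ only by an internal coupling term.
In contrast with \cite{HO21}, such a term can therefore turn a finite minimal time into an infinite one, even with all the components controlled on the whole boundary.
This is not a high-frequency trapping effect: the system $(A,\rho)$ satisfies the observability inequality up to a compact remainder, see \eqref{relaxed}.
\end{remark}

\begin{remark}
Item \ref{m1} has two immediate consequences for the self-adjoint operator $-\rho^{-1}\dive(\rho A\sg\,\cdot\,)$ on $\R^3$.
Extending the coefficients by $(A^0,1)$ gives a smooth compactly supported perturbation of the Lam\'e operator with an eigenvalue embedded in its essential spectrum $[0,+\infty)$.
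Repeating the perturbation periodically gives a smooth periodic elastic medium with an eigenvalue of infinite multiplicity, so its spectrum is not absolutely continuous (see \cite{Kuc16} for this problem).
\end{remark}

\begin{remark}
In Theorem \ref{main thm}, only $A$ is close to a constant. The density has a high contrast, and by Proposition \ref{prop dicho} it cannot be constant when $A$ is $C^1$-close to $A^0$.
The tensors in both theorems are specially constructed.
The proof uses two tangential directions and gives no information in dimension two.
\end{remark}

\begin{remark}
Two ideas below are due to Pli\'s \cite{Pli61}: gluing infinitely many exponential solutions, and raising their frequency by means of a branching double characteristic root.
Compact supports are also obtained from doubly periodic constructions in \cite{Pli61,Fil01}, and heavy inclusions are familiar as resonators in elastic metamaterials \cite{Liu00}.
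The points specific to this paper are the creation of a branch point by a small change of one shear modulus, the absorption of all errors within $\El$, and the exact tuning of the resonators by the scalar $\rho$ alone.
\end{remark}

In Section \ref{sect abst} we reduce the control problem to the Fattorini-Hautus test.
In Section \ref{sect torus} we construct a solution that vanishes outside a torus and prove Theorem \ref{thm ucp}.
In Section \ref{sect fill} we fill the inside of this torus and prove Theorem \ref{main thm}.
The appendices contain a multiplier computation and two lemmas on the divergence equation.

\section{Abstract setting}\label{sect abst}

The adjoint system is
\begin{equation}\label{adj}
\rho\,\partial_t^2z=\dive(\rho A\sg z)\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega,\qquad (z,\partial_tz)(0)\in H^1_0(\Omega)^3\times L^2(\Omega)^3.
\end{equation}
Its energy $\mathcal E=\frac12\int_\Omega\rho\,(|\partial_tz|^2+A\sg z:\sg z)$ is conserved. It is equivalent to the square of the norm of the data, because $\lambda+\mu>0$ and
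\begin{equation}\label{korn}
\int A^0\sg\phi:\sg\phi=\int\mu|\nabla\phi|^2+(\lambda+\mu)(\dive\phi)^2,\qquad \phi\in H^1_0(\Omega)^3.
\end{equation}
The traction $\rho(A\sg z)\nu$ belongs to $L^2((0,T)\times\partial\Omega)^3$, with norm at most $C\sqrt{\mathcal E}$ (Appendix \ref{app mult}).
As in \cite{Lio88,AK99}, the solution of \eqref{syst} is then defined by transposition, through the identity
\begin{equation}\label{transp}
\Big[\langle\partial_ty,\rho z\rangle-\int_\Omega\rho\,y\cdot\partial_tz\Big]_0^T=-\int_0^T\!\!\int_{\partial\Omega}u\cdot\rho(A\sg z)\nu .
\end{equation}
By duality, exact controllability in time $T$ is equivalent to the inequality $\mathcal E\le C\int_0^T\int_{\partial\Omega}|(A\sg z)\nu|^2$ for all solutions of \eqref{adj}.
The Fattorini-Hautus test reads:
\begin{equation}\label{FH}
\text{if $\omega>0$ and $v$ solves \eqref{eig} in $\Omega$ with $v=(A\sg v)\nu=0$ on $\partial\Omega$, then $v=0$.}
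\end{equation}

We use two known results.
\begin{itemize}
\item \emph{Compactness-uniqueness} \cite[Theorem 4.1]{DO18}. Consider a semigroup on a Hilbert space with an admissible control operator. If the observability inequality holds in time $T$ up to a compact remainder, and the Fattorini-Hautus test holds, then the system is exactly controllable in every time larger than $T$.
\item \emph{Isotropic unique continuation} \cite{Wec69,DR93}. If $\rho$ is smooth and positive and the stiffness tensor is smooth, positive definite and isotropic, then a solution of \eqref{eig} in a connected open set that vanishes on a nonempty open subset is zero.
\end{itemize}

\begin{proposition}\label{prop dicho}
Assume that $A\ge(1-\delta)A^0$ and $(x\cdot\nabla)A\le\delta A$ in $\Omega$ for some $\delta\in[0,1)$. Set $T_0=2R\mu^{-1/2}(1-\delta)^{-3/2}$.
\begin{enumerate}[(i)]
\item If $\rho=1$, or if \eqref{FH} holds, then $\Tinf(A,\rho)\le T_0$.
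\item If \eqref{FH} fails, then \eqref{syst} is not approximately controllable in any time.
\end{enumerate}
\end{proposition}

\begin{proof}
We show in Appendix \ref{app mult} that, for $T>T_0$,
\begin{equation}\label{relaxed}
\mathcal E\le C\int_0^T\!\!\int_{\partial\Omega}|(A\sg z)\nu|^2+C_\rho\norm{(z,\partial_tz)(0)}_{L^2\times H^{-1}}^2,
\end{equation}
with $C_\rho=0$ if $\rho=1$. The last term is compact, so the first item follows.
If $v\ne0$ violates \eqref{FH}, take $z=\cos(\omega t)v$ in \eqref{transp}. The right-hand side is zero, so the states reachable from rest lie in a closed hyperplane of $H$.
\end{proof}

\section{Failure of unique continuation across a torus}\label{sect torus}

We use the toroidal coordinates $\eta>0$, $\theta_1,\theta_2\in\R/2\pi\mathbb Z$:
$$
x=\frac1g\,(\sinh\eta\cos\theta_2,\ \sinh\eta\sin\theta_2,\ \sin\theta_1),\qquad g=\cosh\eta-\cos\theta_1 .
$$
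The function $\eta$ extends continuously by $0$ on the $x_3$-axis and by $+\infty$ on the horizontal unit circle. We set $r=\eta-1$.
For $c>-1$, the set $\{r>c\}$ is a bounded solid torus, and $r$ increases inwards.
The Euclidean metric is $g^{-2}(d\eta^2+d\theta_1^2+\sinh^2\eta\,d\theta_2^2)$. Hence there is a smooth orthonormal frame $(n_1,n_2,n_3)$ on $\{|r|<1\}$ such that
\begin{equation}\label{frame}
\nabla\theta_1=g\,n_1,\qquad\nabla\theta_2=\frac{g}{\sinh(1+r)}\,n_2,\qquad\nabla r=g\,n_3 .
\end{equation}
This section is devoted to the following statement.

\begin{theorem}\label{thm torus}
Let $N\in\N$ and $\delta>0$. There exist $\ell>0$, $A,A'\in C^\infty(\R^3;\El)$ and $v\in C_c^\infty(\R^3)^3$ such that:
\begin{enumerate}[(i)]
\item $A-A^0$ and $A'$ are supported in $\{|r|\le1/2\}$, and $\norm{A-A^0}_{C^N}\le\delta$.
\item $v=0$ in $\{r\le0\}$, and $\sg v\ne0$ at every point of $\{0<r<\ell\}$.
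\item For every $\omega\in\R$, we have $\dive\big((A+\omega^2A')\sg v\big)+\omega^2v=0$ in $\{r<\ell\}$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm ucp} follows at once. We may assume that $\delta$ is so small that $A$ is positive definite.
We then compose $A$ and $v$ with a map $x\mapsto x_0+cx$, $0<c\le1$, that sends $\overline\Omega$ into $\{r<\ell\}$ and some point of $\Omega$ to $\{r=0\}$.

\subsection{Idea of the proof and preliminary results}

We cut a thin shell inside the torus into layers accumulating at $r=0$.
In each layer, $v$ is essentially a single wave that oscillates in $(\theta_1,\theta_2)$ and decays as $r$ decreases.
For the next wave to take over with an exponentially small error, it has to decay more slowly.
Since the decay rates must nevertheless tend to infinity, each wave has to accelerate inside its own layer.
With a smooth characteristic root, the relative gain is proportional to the thickness of the layer, and the total gain is finite.
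Near a square-root branch point, the gain is of the order of the square root of the thickness, and the total gain can be infinite.

Until the end of this section, vectors and tensors are given by their components in the frame $(n_1,n_2,n_3)$, in which $A^0$ keeps the form \eqref{iso}.
All products are extended bilinearly to complex vectors, and $\zeta\odot a=\frac12(\zeta\otimes a+a\otimes\zeta)$.
We create the branch point by softening one shear modulus. Set
$$
\beta=\frac{\lambda+\mu}{\lambda+2\mu}\in(0,1),\qquad S=n_1\otimes n_2+n_2\otimes n_1,\qquad A^\varepsilon E=A^0E-\varepsilon\mu\,(S:E)S,\qquad 0<\varepsilon<\beta .
$$

\begin{lemma}\label{lem char}
Let $\xi\in(0,+\infty)^2$ and $s=2\xi_1\xi_2/|\xi|^2$. Assume that $\Delta=\varepsilon^2/4-\varepsilon\beta s^2\ge0$. For either sign, set
\begin{equation}\label{def char}
X=\frac\varepsilon2\pm\sqrt\Delta,\qquad \zeta=\Big(\frac{\xi}{|\xi|},\,-i\sqrt{1-X}\Big),\qquad a=\zeta-\frac{X}{\beta s}S\zeta .
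\end{equation}
Then $A^\varepsilon(\zeta\odot a)\zeta=0$.
\end{lemma}

\begin{proof}
We have $\zeta\cdot\zeta=X$, $\zeta\cdot S\zeta=s$ and $S\zeta\cdot S\zeta=1$. Hence $\zeta\cdot a=-X(1-\beta)/\beta$ and $S\zeta\cdot a=s-X/(\beta s)$. Therefore
\[
\frac1\mu A^\varepsilon(\zeta\odot a)\zeta=Xa+\frac{\beta}{1-\beta}(\zeta\cdot a)\zeta-\varepsilon(S\zeta\cdot a)S\zeta=-\frac{X^2-\varepsilon X+\varepsilon\beta s^2}{\beta s}\,S\zeta=0.\qedhere
\]
\end{proof}

The equation $\Delta=0$ means that $s=\frac12\sqrt{\varepsilon/\beta}$.
It holds for exactly two values $\kappa^+<1<\kappa^-$ of the ratio $\kappa=\xi_2/\xi_1$.
At $\kappa=\kappa^\pm$, both $\zeta$ and $a$ are equal to $\zeta^\pm+O(\sqrt\varepsilon)$, where
$$\zeta^+=(1,0,-i),\qquad\zeta^-=(0,1,-i).$$
We shall alternate between these two branch points. The next lemma shows that two consecutive waves then cannot cancel each other, and that the tensor can be adjusted to each of them independently.

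\begin{lemma}\label{lem two}
There exist $\delta_*,c>0$ with the following properties. Let $\zeta,a$ be within distance $\delta_*$ of $\zeta^+$, and $\zeta',a'$ within distance $\delta_*$ of $\zeta^-$. Then:
\begin{enumerate}[(i)]
\item\label{two1} $|\re(z\,\zeta\odot a+z'\,\zeta'\odot a')|\ge c(|z|+|z'|)$ for all $z,z'\in\C$.
\item\label{two2} The $\R$-linear map $B\in\El\mapsto\big(B(\zeta\odot a)\zeta,\ B(\zeta'\odot a')\zeta'\big)\in\C^3\times\C^3$ has a right inverse that depends smoothly on $(\zeta,a,\zeta',a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Injectivity and surjectivity are open conditions, and a surjective map $L$ has the right inverse $L^*(LL^*)^{-1}$. We may thus assume that $\zeta=a=\zeta^+$ and $\zeta'=a'=\zeta^-$.

Denote $\zeta^+,\overline{\zeta^+},\zeta^-,\overline{\zeta^-}$ by $Z_1,\ldots,Z_4$. Any three of these vectors are linearly independent.
Let $\varphi_{jk}$ be a nonzero linear form on $\C^3$ vanishing at $Z_j$ and $Z_k$.
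The quadratic form $\varphi_{23}\varphi_{24}$ vanishes at $Z_2,Z_3,Z_4$ but not at $Z_1$.
Permuting the indices, we see that the four matrices $Z_j\otimes Z_j$ are independent over $\C$. This gives \ref{two1}.

If $P$ is a real homogeneous quartic polynomial, then $B=\frac16\nabla^4P$ belongs to $\El$ and $B(Z\otimes Z)Z=\nabla P(Z)$.
Let $Q=\varphi_{23}\varphi_{24}\varphi_{34}$ and, for $b\in\C^3$, let $P_b(Z)=Q(Z)\,b\cdot Z$.
The gradient of $P_b$ vanishes at $Z_2,Z_3,Z_4$, and
$$\nabla P_b(Z_1)=Q(Z_1)b+(b\cdot Z_1)\nabla Q(Z_1),\qquad Z_1\cdot\nabla P_b(Z_1)=4Q(Z_1)\,b\cdot Z_1 .$$
Since $Q(Z_1)\ne0$, the map $b\mapsto\nabla P_b(Z_1)$ is injective, hence bijective.
Adding to $P_b$ the polynomial with conjugate coefficients gives a real quartic whose gradient is $\nabla P_b(Z_1)$ at $Z_1$ and $0$ at $Z_3$.
So the range in \ref{two2} contains $\C^3\times\{0\}$, and by symmetry it contains $\{0\}\times\C^3$.
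\end{proof}

Finally, any error in the stress can be put into the tensor at a point where the strain is not zero. Indeed, for $E,\tau\in\Sym$ with $E\neq0$,
\begin{equation}\label{def H}
\mathcal H(E,\tau)=\frac{E\otimes\tau+\tau\otimes E}{|E|^2}-\frac{(E:\tau)\,E\otimes E}{|E|^4}\quad\text{satisfies}\quad \mathcal H(E,\tau)\in\El,\quad \mathcal H(E,\tau)E=\tau .
\end{equation}

\subsection{The chain of waves}

Fix $\vartheta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$.
Fix $\varepsilon$ so small that $\zeta$ and $a$ are within $\delta_*/2$ of $\zeta^\pm$ at $\kappa=\kappa^\pm$, and that
\begin{equation}\label{eps small}
\norm{\vartheta(4r)(A^\varepsilon-A^0)}_{C^N}\le\delta/2 .
\end{equation}
Below, the constants $c,C>0$ may depend on $\varepsilon$ but not on $k$. The symbol $\asymp$ means that the ratio of two quantities lies between two such constants.
The index $k$ runs over the integers $k\ge k_0$, with $k_0$ large, and terms with a smaller index are omitted.
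The sign $\pm$ is $+$ for even $k$ and $-$ for odd $k$. Set
$$r_k=k^{-1/2},\qquad J_k^j=[r_{k+1}-jk^{-2},\ r_k+jk^{-2}],\qquad j=1,2,3 .$$
Since $r_k-r_{k+1}\asymp k^{-3/2}$, the interval $J_k^3$ meets only its two neighbours $J^3_{k-1}$ and $J^3_{k+1}$.

Given $p_k,q_k>0$, let $\xi_k(r)=(p_k,\,q_k/\sinh(1+r))$.
Let $s_k,\Delta_k,X_k,\zeta_k,a_k$ be the corresponding functions of $r$ in Lemma \ref{lem char}, with the sign attached to $k$.
The decay rate of the $k$-th wave will be
$$K_k=|\xi_k|\sqrt{1-X_k}.$$

\begin{lemma}\label{lem chain}
There exist positive integers $p_k,q_k$ and numbers $\Lambda_k\ge1$ such that:
\begin{enumerate}[(i)]
\item\label{ch1} $\log\Lambda_{k+1}-\log\Lambda_k\asymp k^{-3/4}$. In particular, $\Lambda_{k+1}\asymp\Lambda_k$, and $\Lambda_k$ increases faster than any power of $k$.
\item\label{ch2} On $J_k^3$, we have $\Delta_k\asymp k^{-3/2}$ and $K_k\asymp p_k\asymp q_k\asymp\Lambda_k$, and $\zeta_k,a_k$ are within $\delta_*$ of $\zeta^\pm$.
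\item\label{ch3} On $J_k^3\cap J_{k+1}^3$, we have $K_k-K_{k+1}\ge c\Lambda_k/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
~
\begin{enumerate}[1)]
\item
We first allow real values of $p_k,q_k$. With $\kappa=q_k/(p_k\sinh(1+r))$,
$$s_k=\frac{2\kappa}{1+\kappa^2},\qquad s_k'=-s_k\,\frac{1-\kappa^2}{1+\kappa^2}\coth(1+r).$$
Hence $\pm\Delta_k'\asymp1$ as long as $r$ is small and $\kappa$ is close to $\kappa^\pm$.
Choose the ratio $q_k/p_k$ so that $\kappa=\kappa^+$ at $r=r_{k+2}$ if $k$ is even, and $\kappa=\kappa^-$ at $r=r_{k-1}$ if $k$ is odd.
In both cases, $J_k^3$ lies on the side of this point where $\Delta_k>0$, and all its points are at distance $\asymp k^{-3/2}$ from it.
On $J_k^3$ we thus have $\Delta_k\asymp k^{-3/2}$ and $X_k'=|\Delta_k'|/(2\sqrt{\Delta_k})\asymp k^{3/4}$. Moreover, $\zeta_k,a_k$ differ by $O(k^{-3/4})$ from their values at the branch point.
Since $(\log|\xi_k|)'=O(1)$,
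\begin{equation}\label{slope}
-(\log K_k)'\asymp k^{3/4}\quad\text{on }J_k^3 .
\end{equation}

\item
The function $K_k$ is homogeneous of degree one in $(p_k,q_k)$. We can therefore fix the sizes of these pairs inductively by
$$K_{k_0}(r_{k_0})=1,\qquad K_{k+1}(r_{k+1})=e^{-1/k}K_k(r_{k+1}).$$
Set $\Lambda_k=K_k(r_k)$. By \eqref{slope},
$$\log\Lambda_{k+1}-\log\Lambda_k=-\frac1k-\int_{r_{k+1}}^{r_k}(\log K_k)'\,dr\asymp k^{-3/4}.$$
This proves \ref{ch1}, and \ref{ch2} follows from the first step.
The interval $J_k^3\cap J_{k+1}^3$ contains $r_{k+1}$ and has length $O(k^{-2})$. On it, \eqref{slope} gives $\log K_k-\log K_{k+1}=1/k+O(k^{-5/4})$, whence \ref{ch3}.

\item
We now replace $p_k,q_k$ by their integer parts and keep the same $\Lambda_k$.
This changes $\kappa$ and $\Delta_k$ by $O(\Lambda_k^{-1})$, and it changes $\log K_k$, $\zeta_k$, $a_k$ by $O(k^{3/4}\Lambda_k^{-1})$.
These errors are smaller than any negative power of $k$, so all the properties persist after increasing $k_0$.\qedhere
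\end{enumerate}
\end{proof}

Let $\psi_k$ be the primitives of $K_k$ on $J_k^3$ such that $\psi_{k_0}(r_{k_0})=0$ and $\psi_{k+1}(r_{k+1})=\psi_k(r_{k+1})$. The $k$-th wave is
$$v_k=e^{\Phi_k}a_k,\qquad\Phi_k=\psi_k(r)+i(p_k\theta_1+q_k\theta_2).$$
It is a smooth complex vector field on the layer $\{r\in J_k^3\}$. By \eqref{frame},
\begin{equation}\label{eik}
\nabla\Phi_k=i\,g\,|\xi_k|\,\zeta_k .
\end{equation}
Define $\psi(r)=\psi_k(r)$ and $\Lambda(r)=\Lambda_k$ for $r_{k+1}<r\le r_k$. Then $\psi$ is continuous and increasing, and $\Lambda$ is nonincreasing.
Integrating item \ref{ch3} of Lemma \ref{lem chain} from $r_{k+1}$ and from $r_k$, and integrating $K_{k-1}$ over $(r_k,r_{k-1})$, we get for $k>k_0$
\begin{equation}\label{envelope}
\psi_k\le\psi\ \text{ on }J_k^2,\qquad
\psi_k\le\psi-c\Lambda_kk^{-3}\ \text{ on }J_k^2\setminus J_k^1,\qquad
\psi(r_k)\le-c\Lambda_kk^{-3/2}.
\end{equation}

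\subsection{Proof of Theorem \ref{thm torus}}

In the first five steps, $\omega\in\{0,1\}$ is fixed.

\begin{enumerate}[1)]
\item
For $j\in\N$, let $\Ord^j$ be the class of sequences $f=(f_k)$, with $f_k$ smooth on $\{r\in J_k^3\}$, such that for every multi-index $\alpha$ there is $C$ with
$$|\partial^\alpha f_k|\le Ck^C\Lambda_k^{-j}\qquad\text{for all }k.$$
By Lemma \ref{lem chain}, the sequences $\zeta_k$, $a_k$, $|\xi_k|/\Lambda_k$ and $\Lambda_k/|\xi_k|$ are in $\Ord^0$.
We choose two sequences of cut-off functions of $r$ in $\Ord^0$, with values in $[0,1]$:
$\chi_k$ equals $1$ on $J_k^1$ and is supported in $J_k^2$, while $\tilde\chi_k$ equals $1$ on $J_k^2$ and is supported in the interior of $J_k^3$.

By \eqref{eik}, for every smooth field $B$ with values in $\El$,
\begin{equation}\label{conj}
-(g|\xi_k|)^{-2}e^{-\Phi_k}\dive(B\sg v_k)=B(\zeta_k\odot a_k)\zeta_k+\mathcal D_kB,
\end{equation}
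where $\mathcal D_k$ is a first-order linear differential operator with coefficients in $\Ord^1$.

\item
We correct the tensor, without oscillations, so that every wave solves the equation up to an error smaller than any power of $\Lambda_k^{-1}$. On $\{r\in J_k^3\}$, set
$$(\zeta_k^\sharp,a_k^\sharp)=(\zeta^\mp,\zeta^\mp)+\sum_{|j-k|=1}\tilde\chi_j\big((\zeta_j,a_j)-(\zeta^\mp,\zeta^\mp)\big).$$
The two cut-offs in this sum have disjoint supports. So $\zeta_k^\sharp,a_k^\sharp$ stay within $\delta_*$ of $\zeta^\mp$, and they equal $\zeta_j,a_j$ where $r\in J_j^2$, $|j-k|=1$.
Lemma \ref{lem two} provides $\R$-linear maps $R_k(x):\C^3\to\El$, forming a sequence in $\Ord^0$, such that
$$(R_kb)(\zeta_k\odot a_k)\zeta_k=b,\qquad(R_kb)(\zeta_k^\sharp\odot a_k^\sharp)\zeta_k^\sharp=0,\qquad b\in\C^3 .$$
For a sequence $f$ of $\C^3$-valued functions, put
$$B[f]=\sum_k\tilde\chi_kR_kf_k,\qquad(\mathcal Tf)_k=\mathcal D_kB[f].$$
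Then $B[f](\zeta_k\odot a_k)\zeta_k=f_k$ where $r\in J_k^2$. Moreover, $\mathcal T$ is $\R$-linear and maps $\Ord^j$ into $\Ord^{j+1}$.
By \eqref{conj} and Lemma \ref{lem char}, where $r\in J_k^2$ we have
\begin{equation}\label{res k}
\dive\big((A^\varepsilon+B[f])\sg v_k\big)+\omega^2v_k=-(g|\xi_k|)^2e^{\Phi_k}\,(f+\mathcal Tf+d)_k,
\end{equation}
where $d_k=\mathcal D_kA^\varepsilon-\omega^2(g|\xi_k|)^{-2}a_k$. Note that $d\in\Ord^1$.

Let $f^{(j)}=-(-\mathcal T)^jd\in\Ord^{j+1}$ for $j\ge0$.
Choose integers $k(j)$ increasing to infinity such that $\|f^{(j)}_k\|_{C^j}\le2^{-j}\Lambda_k^{-j}$ for $k\ge k(j)$, and define the finite sums
$$f_k=\sum_{j:\ k(j)\le k}f_k^{(j)}.$$
Then $f-\sum_{j<n}f^{(j)}\in\Ord^{n+1}$ for every $n\ge0$.
Indeed, for a given $\alpha$, the terms with $j\ge\max(n+1,|\alpha|)$ contribute at most $2\Lambda_k^{-n-1}$, and only finitely many other terms remain. Consequently,
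\begin{equation}\label{borel}
f\in\Ord^1,\qquad f+\mathcal Tf+d\in\Ord^j\quad\text{for every }j.
\end{equation}
Since $f\in\Ord^1$, all the derivatives of $B[f]$ tend to $0$ as $r\to0^+$. Its extension by zero to $\{r\le0\}$ is therefore smooth.

\item
We glue the waves by setting
$$v=\re\sum_k\chi_kv_k\ \text{ for }0<r<r_{k_0},\qquad v=0\ \text{ for }r\le0 .$$
This function does not depend on $\omega$. In this step and the next two, $r>0$ is small. By \eqref{envelope},
\begin{equation}\label{upper}
|\partial^\alpha v|\le C_\alpha\Lambda^{|\alpha|+1}e^{\psi},
\end{equation}
and the right-hand side tends to $0$ as $r\to0^+$. So $v$ is smooth across $\{r=0\}$. Moreover,
$$\sg v=\re\sum_je^{\Phi_j}\Big(i\,g\,|\xi_j|\,\chi_j\,\zeta_j\odot a_j+\sg(\chi_ja_j)\Big).$$
For $r_{k+1}<r\le r_k$, this sum consists of the term $j=k$, for which $\chi_k=1$ and $\psi_k=\psi$, and of at most one neighbouring term.
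Item \ref{two1} of Lemma \ref{lem two} gives $|\sg v|\ge(c\Lambda_k-Ck^C)e^\psi$. Hence
\begin{equation}\label{lower}
|\sg v|\ge e^{\psi}.
\end{equation}

\item
Let $F=\dive((A^\varepsilon+B[f])\sg v)+\omega^2v$. We claim that
\begin{equation}\label{res}
|\partial^\alpha F|\le C_{\alpha,j}\,\Lambda^{-j}e^\psi\qquad\text{for all }\alpha\text{ and }j .
\end{equation}
For the terms of $F$ in which $\chi_k$ is not differentiated, this follows from \eqref{res k}, \eqref{borel} and the first inequality in \eqref{envelope}.
The other terms vanish unless $r\in J_k^2\setminus J_k^1$, and their derivatives of order $\alpha$ are $O(\Lambda_k^{|\alpha|+3}e^{\psi_k})$.
For them, the second inequality in \eqref{envelope} provides the factor $\exp(-c\Lambda_kk^{-3})$, which is smaller than any power of $\Lambda_k^{-1}$.

\item
We now remove this last error.
Lemma \ref{lem one side} gives a smooth $\Sym$-valued solution of $\dive\tau=F$ that vanishes for $r\le0$.
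Since the weights $\Lambda^{-j}e^\psi$ are nondecreasing in $r$, the same lemma shows that $\tau$ also satisfies \eqref{res}.

The expression $\mathcal H(E,\tau)$ is linear in $\tau$ and homogeneous of degree $-1$ in $E$.
By \eqref{upper}, \eqref{lower} and \eqref{res}, every derivative of $\mathcal H(\sg v,\tau)$ is thus $O(\Lambda^{-j})$ for all $j$.
It follows that
$$B_\omega=B[f]-\mathcal H(\sg v,\tau),$$
extended by zero to $\{r\le0\}$, is a smooth $\El$-valued field near the torus $\{r=0\}$. There, by \eqref{def H},
\begin{equation}\label{exact}
\dive\big((A^\varepsilon+B_\omega)\sg v\big)+\omega^2v=0 .
\end{equation}

\item
The fields $B_0$ and $B_1$ vanish to infinite order on $\{r=0\}$. Hence $\norm{\vartheta(r/\ell)B_0}_{C^N}\le\delta/2$ for small $\ell>0$. Set
$$A=A^0+\vartheta(4r)(A^\varepsilon-A^0)+\vartheta(r/\ell)B_0,\qquad A'=\vartheta(r/\ell)(B_1-B_0),$$
and replace $v$ by $\vartheta(r/\ell)v$.
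The first two items of the theorem follow from \eqref{eps small} and \eqref{lower}.
The left-hand side of the equation in the third item is affine in $\omega^2$. By \eqref{exact} it vanishes for $\omega=0$ and $\omega=1$, hence for every $\omega$.
\qed
\end{enumerate}

\section{Construction of a compactly supported eigenfunction}\label{sect fill}

The displacement $v$ of Theorem \ref{thm torus} is held in equilibrium by the force $-\dive(A\sg v)$, which is supported in the inner solid torus $\{r\ge\ell\}$.
We shall produce this force, approximately, by the inertia of many small heavy inclusions.
We write
$$\Rig=\{x\mapsto b+b'\times x:\ b,b'\in\R^3\}$$
for the space of rigid motions. It is the kernel of $\sg$ on any connected open set.

\begin{proposition}\label{prop approx}
There is $\delta_1>0$, depending only on $\lambda$ and $\mu$, with the following property.
Let $A\in C^\infty(\overline\Omega;\El)$ satisfy $\norm{A-A^0}_{L^\infty}\le\delta_1$. Let $v\in C_c^\infty(\Omega)^3$, and let $D\subset\Omega$ be a nonempty open set containing the support of $\dive(A\sg v)$.
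Then there exist positive numbers $\omega_n\to0$, functions $\rho_n\ge1$ with $\rho_n-1\in C_c^\infty(D)$, and $v_n\in C^\infty(\overline\Omega)^3$ such that $v_n\to v$ in $L^2(\Omega)^3$ and
\begin{equation}\label{approx}
\dive(\rho_nA\sg v_n)+\omega_n^2\rho_nv_n=0\ \text{ in }\Omega,\qquad\int_\Omega(\rho_n-1)\,v_n\cdot m=0\quad\forall m\in\Rig .
\end{equation}
\end{proposition}

\subsection{A reference inclusion}

Where $\rho$ is very large, the body is both heavy and stiff, so it moves almost rigidly.
We look for an inclusion that vibrates along a screw. The force and the torque that it exerts can then be adjusted in all six directions by redistributing its mass.

Let $(e_1,e_2,e_3)$ be the canonical basis of $\R^3$ and $m_0(x)=e_3+e_3\times x$.
For a bounded connected open set $\Inc$, let
$$V(\Inc)=\{z\in L^6(\R^3)^3:\ \nabla z\in L^2,\ \sg z=0\text{ in }\Inc\},$$
with the norm $\norm{\nabla z}_{L^2}$. By truncation, the compactly supported fields are dense in this Hilbert space, and \eqref{korn} holds in it.

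\begin{lemma}\label{lem incl}
There exist a bounded connected open set $\Inc$ and numbers $\gamma_1,\gamma_2,\delta_0>0$ such that the linear form on $\Rig$ given by $L_0(b+b'\times x)=\gamma_1\,b\cdot e_3+\gamma_2\,b'\cdot e_3$ has the following properties:
\begin{enumerate}[(i)]
\item\label{in1} The solution $z_0\in V(\Inc)$ of $\int A^0\sg z_0:\sg\phi=L_0(\phi|_\Inc)$, $\forall\phi\in V(\Inc)$, equals $m_0$ in $\Inc$.
\item\label{in2} There is a nonnegative $w\in C_c^\infty(\R^3)$ with $\{w>0\}=\Inc$, and there is a continuous map $z\mapsto w_z$, from the ball $\{\norm{z-m_0}_{L^2(\Inc)}\le\delta_0\}$ into a bounded subset of a finite-dimensional affine subspace of $w+C_c^\infty(\Inc)$, such that
$$w_z\ge w/2,\qquad\int_\Inc w_z\,z\cdot m=L_0(m)\quad\forall m\in\Rig .$$
\end{enumerate}
\end{lemma}

\begin{proof}
~
\begin{enumerate}[1)]
\item
We take for $\Inc$ the union of the unit ball and a thin tubular neighbourhood of the segment $[-d,d]e_1$.
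For $m\in\Rig$, let $z_m$ minimize $\int A^0\sg z:\sg z$ among the $z\in V(\Inc)$ equal to $m$ in $\Inc$.
The form $\gamma(m,m')=\int A^0\sg z_m:\sg z_{m'}$ is positive definite on $\Rig$, and
$$\int A^0\sg z_m:\sg\phi=\gamma(m,\phi|_\Inc),\qquad\phi\in V(\Inc).$$
This form is invariant under the group generated by the three coordinate reflections.
The six fields $e_i$, $e_i\times x$ transform by distinct characters of this group, so $\gamma$ is diagonal in this basis.
Set $\gamma_1=\gamma(e_3,e_3)$ and $\gamma_2=\gamma(e_3\times x,e_3\times x)$. Then $L_0=\gamma(m_0,\cdot)$, which proves \ref{in1}.

\item
Since $\Inc$ contains the unit ball, $\gamma_1\ge c_0>0$ with $c_0$ independent of $d$ and of the thickness.
Let $\chi_0$ be a fixed cut-off equal to $1$ on the unit ball.
A segment has zero capacity in $\R^3$. So there are cut-offs $\chi_1$ equal to $1$ near the segment, supported within distance $1$ of it, and arbitrarily small in $H^1$.
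Testing with $(\chi_0+(1-\chi_0)\chi_1)\,e_3\times x$ shows that $\gamma_2\le C_0$, with $C_0$ independent of $d$, once the neighbourhood is thin enough.
We fix $d$ with $d^2>C_0/c_0$, and then the thickness. This gives $0<\gamma_2/\gamma_1<d^2$.

Consider the nonnegative $w\in C_c^\infty(\R^3)$ that are even in each variable and satisfy $\{w>0\}=\Inc$.
They form a convex cone, on which the ratio $\int w\,(x_1^2+x_2^2)/\int w$ takes every value in $(0,d^2)$.
We can therefore choose one with $\int w=\gamma_1$ and $\int w\,(x_1^2+x_2^2)=\gamma_2$.
By the same symmetry argument as above,
\begin{equation}\label{tuned}
\int w\,m_0\cdot m=L_0(m),\qquad m\in\Rig .
\end{equation}

\item
If $m=b+b'\times x$ satisfies $m_0\cdot m=0$ in $\Inc$, then $m=0$.
Indeed, the quadratic part $b_3'|x|^2-x_3\,b'\cdot x$ of this polynomial gives $b'=0$. Its linear part then gives $b\in\R e_3$, and its constant part gives $b=0$.
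Hence there is a six-dimensional space $\mathcal W\subset C_c^\infty(\Inc)$ on which the map $W\mapsto(m\mapsto\int W\,m_0\cdot m)$ is an isomorphism onto the dual of $\Rig$.

For $z$ close to $m_0$ in $L^2(\Inc)^3$, the linear system $\int(w+W)\,z\cdot m=L_0(m)$, $m\in\Rig$, thus has a unique solution $W\in\mathcal W$. It is continuous in $z$, and it is zero for $z=m_0$ by \eqref{tuned}.
The elements of $\mathcal W$ are supported in a fixed compact subset of $\Inc$, so $w_z=w+W\ge w/2$ if $\delta_0$ is small.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Proposition \ref{prop approx}}

Fix $\epsilon>0$. It suffices to find $\omega<\epsilon$, a density $\rho$ and a solution $\tilde v$ of \eqref{approx} with $\norm{\tilde v-v}_{L^2}\le C\epsilon$, where $C$ is independent of $\epsilon$.
Write $\mathfrak a(\phi,\phi')=\int_\Omega A\sg\phi:\sg\phi'$ and $f=-\dive(A\sg v)$.

\begin{enumerate}[1)]
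\item
We first replace $f$ by point forces. There are finitely many distinct points $x_j\in D$ and vectors $F_j\ne0$ such that
\begin{equation}\label{points}
\Big|\int f\cdot\phi-\sum_jF_j\cdot\phi(x_j)\Big|\le\epsilon\norm{\phi}_{H^2(\Omega)}\quad\forall\phi\in H^2(\Omega)^3,\qquad\sum_jF_j\cdot m(x_j)=0\quad\forall m\in\Rig .
\end{equation}
Indeed, $H^2\subset C^{0,1/2}$, so fine Riemann sums satisfy the first condition with room to spare.
Since $f$ is orthogonal to $\Rig$, they satisfy the second one up to an arbitrarily small error. This error is removed by adding small forces at three fixed non-collinear points of $D$.

Write $F_j=c_j\gamma_1O_je_3$ with $c_j>0$ and $O_j\in SO(3)$.
For small $h>0$, the inclusions $\Inc_j=x_j+hO_j\Inc$ have disjoint closures contained in $D$.
For a vector field $\phi$, let $\phi^j(x)=O_j^{T}\phi(x_j+hO_jx)$. Set
$$V_h=\{\phi\in H^1_0(\Omega)^3:\ \sg\phi=0\text{ in every }\Inc_j\},\qquad L_h(\phi)=\sum_jc_jL_0(\phi^j|_\Inc).$$
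For $m=b+b'\times x\in\Rig$, the second condition in \eqref{points} gives
\begin{equation}\label{balance}
L_h(m)=\sum_jF_j\cdot m(x_j)+h\frac{\gamma_2}{\gamma_1}\,b'\cdot\sum_jF_j=0 .
\end{equation}
Let $v_h\in V_h$ be the solution of the static problem with rigid inclusions:
\begin{equation}\label{static}
\mathfrak a(v_h,\phi)=L_h(\phi)\qquad\forall\phi\in V_h .
\end{equation}
Below, $C_\epsilon$ denotes constants that may depend on the point forces but not on $h$.
Since $|L_h(\phi)|\le C_\epsilon h^{-1/2}\norm{\phi}_{L^6}$, we have $\norm{\nabla v_h}_{L^2}\le C_\epsilon h^{-1/2}$.

\item
We show that $v_h$ is close to $v$.
Let $G\in L^2(\Omega)^3$, and let $\phi\in H^1_0(\Omega)^3$ solve $-\dive(A\sg\phi)=G$, so that $\norm{\phi}_{H^2}\le C\norm{G}_{L^2}$.
With $\chi\in C_c^\infty(\R^3)$ equal to $1$ on a ball centered at $0$ containing $\Inc$, set
$$\phi_h=\phi-\sum_j\chi\Big(\frac{x-x_j}{h}\Big)\big(\phi-\phi(x_j)\big).$$
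For small $h$, we have $\phi_h\in V_h$ and $L_h(\phi_h)=\sum_jF_j\cdot\phi(x_j)$.
The embeddings $H^2\subset W^{1,6}\subset C^{0,1/2}$ give $\norm{\nabla(\phi-\phi_h)}_{L^2}\le C_\epsilon h\norm{\phi}_{H^2}$. Now
$$\int(v_h-v)\cdot G=\mathfrak a(v_h,\phi-\phi_h)+\sum_jF_j\cdot\phi(x_j)-\int f\cdot\phi ,$$
and therefore $\norm{v_h-v}_{L^2}\le C_\epsilon h^{1/2}+C\epsilon$.

\item
We show that each inclusion moves nearly along its reference screw.
Extend $v_h$ by zero. By the first step, the fields $(h/c_j)v_h^j$ are bounded in $V(\Inc)$ as $h\to0$.
Rescale \eqref{static} and use compactly supported test fields. We find that any weak limit $z$ satisfies
$$\int A_j\sg z:\sg\phi=L_0(\phi|_\Inc)\qquad\forall\phi\in V(\Inc),$$
where $A_j$ is the constant tensor $A(x_j)$ expressed in the basis $(O_je_i)$.
Since $A^0$ is invariant under rotations, $|A_j-A^0|\le\delta_1$.
Hence $\norm{\nabla(z-z_0)}_{L^2}\le C\delta_1$ for small $\delta_1$, with $C$ depending only on $\lambda$, $\mu$ and $\Inc$.
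By item \ref{in1} of Lemma \ref{lem incl}, we can choose $\delta_1$ once and for all so that $\norm{z-m_0}_{L^2(\Inc)}\le\delta_0/3$.

The restrictions to $\Inc$ lie in the finite-dimensional space $\Rig$, where weak convergence is strong. We can therefore fix $h$ so small that
\begin{equation}\label{fix h}
\norm{v_h-v}_{L^2}\le C\epsilon,\qquad\big\|(h/c_j)v_h^j-m_0\big\|_{L^2(\Inc)}\le\delta_0/2\quad\text{for all }j .
\end{equation}

\item
It remains to replace the rigid inclusions by smooth heavy ones.
Let $\mathcal K$ be a closed ball of $L^2(\Omega)^3$ centered at $v_h$, of radius at most $\epsilon$. By \eqref{fix h}, we can take it so small that $(h/c_j)z^j$ is within $\delta_0$ of $m_0$ for all $z\in\mathcal K$ and all $j$.
For $z\in\mathcal K$, define $W^z\in C_c^\infty(D)$ by
$$W^z(x_j+hO_jx)=h^{-2}\,w_{(h/c_j)z^j}(x)\quad\text{for }x\in\Inc,\qquad W^z=0\ \text{ outside the inclusions.}$$
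Item \ref{in2} of Lemma \ref{lem incl} and a change of variables give
\begin{equation}\label{load}
\int W^z\,z\cdot\phi=L_h(\phi)\qquad\text{whenever $\phi$ is rigid in each }\Inc_j .
\end{equation}
For $0<\omega\le1$, let $\rho^z=1+\omega^{-2}W^z$, and let $\Theta_\omega(z)\in H^1_0(\Omega)^3$ be the solution of
\begin{equation}\label{Theta}
-\dive\big(\rho^zA\sg\Theta_\omega(z)\big)=\omega^2\rho^zz=(\omega^2+W^z)z .
\end{equation}
The right-hand side is bounded in $L^2$, uniformly in $z$ and $\omega$. The energy estimate yields, with $C'$ independent of $z$ and $\omega$,
$$\norm{\Theta_\omega(z)}_{H^1}\le C',\qquad\int W^z|\sg\Theta_\omega(z)|^2\le C'\omega^2 .$$
Testing \eqref{Theta} with $\phi\in V_h$ and using \eqref{load}, we also get
$$\mathfrak a(\Theta_\omega(z),\phi)=L_h(\phi)+\omega^2\int z\cdot\phi .$$
The functions $W^z$ have a common continuous lower bound that is positive in the inclusions.
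So if $\omega\to0$ and $z$ varies arbitrarily in $\mathcal K$, every weak limit of $\Theta_\omega(z)$ in $H^1_0$ belongs to $V_h$ and solves \eqref{static}. It is therefore $v_h$.
By Rellich's theorem, $\Theta_\omega(z)\to v_h$ in $L^2$, uniformly on $\mathcal K$.

Fix $\omega<\epsilon$ such that $\Theta_\omega(\mathcal K)\subset\mathcal K$.
The map $\Theta_\omega$ is continuous with relatively compact range, so it has a fixed point $\tilde v$ by Schauder's theorem.
With $\rho=\rho^{\tilde v}$, equation \eqref{Theta} is the eigenvalue equation in \eqref{approx}, and $\tilde v$ is smooth by elliptic regularity.
The second condition in \eqref{approx} follows from \eqref{load} and \eqref{balance}.
\qed
\end{enumerate}

\subsection{Proof of Theorem \ref{main thm}}

\begin{enumerate}[1)]
\item
We begin with item \ref{m1}. After a translation and a dilation, which only changes $\delta$ by a fixed factor, we may assume that $\{r\ge-1/2\}\subset\Omega$.
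We may also assume that $\delta\le\delta_1$, and that all the tensors within $\delta$ of $A^0$ are positive definite.

Let $\ell,A,A',v$ be given by Theorem \ref{thm torus} with $\delta/2$ in place of $\delta$.
By adding to $v$ a smooth field supported in $\{r>\ell\}$, we arrange that $\int v\cdot m=0$ for all $m\in\Rig$.
Let $\omega_n,\rho_n,v_n$ be given by Proposition \ref{prop approx} with $D=\{r>3\ell/4\}$.

Consider the connected shell $\mathcal C=\{\ell/4<r<\ell/2\}$.
In $\Omega\setminus\overline D$ we have $\dive(A\sg(v_n-v))=-\omega_n^2v_n$. By interior elliptic regularity, $v_n\to v$ in $C^\infty(\overline{\mathcal C})$.

\item
Let $\chi$ be smooth, equal to $1$ near $\{r\ge\ell/2\}$ and to $0$ near $\{r\le\ell/4\}$. Set
$$\tilde v_n=v+\chi(v_n-v)+b_n,\qquad A_n=A+\omega_n^2(1-\chi)A' .$$
Here $b_n$ is chosen in a fixed six-dimensional subspace of $C_c^\infty(\mathcal C)^3$ so that $\tilde v_n$ is orthogonal to $\Rig$. Since $v_n\to v$ in $L^2$, we have $b_n\to0$.
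The field $\tilde v_n$ is smooth and supported in $\{r\ge0\}$. It is not zero, since it equals $v$ in $\{r\le\ell/4\}$.

Let
$$F_n=\dive(\rho_nA_n\sg\tilde v_n)+\omega_n^2\rho_n\tilde v_n .$$
This field vanishes near $\{r\ge\ell/2\}$ by \eqref{approx}, and near $\{r\le\ell/4\}$ by Theorem \ref{thm torus}.
So $F_n\in C_c^\infty(\mathcal C)^3$. Since $\rho_n=1$ in $\mathcal C$, it tends to $0$ with all its derivatives. Moreover, for $m\in\Rig$,
$$\int F_n\cdot m=\omega_n^2\int\tilde v_n\cdot m+\omega_n^2\int(\rho_n-1)\,v_n\cdot m=0 .$$
By Lemma \ref{lem compact}, $F_n=\dive\tau_n$ with $\tau_n\in C_c^\infty(\mathcal C;\Sym)$ and $\tau_n\to0$ in $C^N$.

The strain $\sg v$ does not vanish on $\overline{\mathcal C}$. So for large $n$ we can define
$$\tilde A_n=A_n-\mathcal H(\sg\tilde v_n,\tau_n),$$
the last term being extended by zero outside $\mathcal C$. This field is smooth and tends to $A$ in $C^N$. By \eqref{def H},
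$$\dive(\rho_n\tilde A_n\sg\tilde v_n)+\omega_n^2\rho_n\tilde v_n=0\quad\text{in }\Omega .$$
For large $n$, the pair $(\tilde A_n,\rho_n)$ therefore has the required smallness and support properties, and it satisfies item \ref{m1}.

\item
Go back to the original coordinates and call this pair $(A,\rho)$.
We may assume that it was constructed with $N\ge1$ and with a tolerance much smaller than the given $\delta$.
Proposition \ref{prop dicho} then gives item \ref{m2} and the first inequality in item \ref{m3}.

Finally, an eigenfunction for $(A^0,\rho)$ with zero displacement and zero traction on $\partial\Omega$ extends by zero to a solution in $\R^3$, with $\rho$ extended by $1$.
It vanishes by isotropic unique continuation. So \eqref{FH} holds for $(A^0,\rho)$, and Proposition \ref{prop dicho} with $\delta=0$ gives the second inequality.
\qed
\end{enumerate}

\appendix

\section{Observability up to a compact remainder}\label{app mult}

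We prove \eqref{relaxed} by the multiplier method of \cite{Lio88,AK99}. By density, we may assume that $z$ is smooth. Write $E=\sg z$.

\begin{enumerate}[1)]
\item
On $\partial\Omega$ we have $E=\nu\odot\partial_\nu z$. Hence $AE:E$, $|\partial_\nu z|^2$ and $|(AE)\nu|^2$ are comparable there.
Multiplying \eqref{adj} by $(Y\cdot\nabla)z$, where $Y$ is a smooth vector field, gives
\begin{multline*}
\frac12\int_{\partial\Omega}(Y\cdot\nu)\r\,AE:E=\frac{d}{dt}\int\rho\,\partial_tz\cdot(Y\cdot\nabla)z+\frac12\int\dive(\rho Y)\big(|\partial_tz|^2-AE:E\big)\\
+\int\rho\sum_{i,j,k}(AE)_{ij}\,\partial_jY_k\,\partial_kz_i-\frac12\int\rho\,\big((Y\cdot\nabla)A\big)E:E ,
\end{multline*}
where the weight in the boundary integral is $\rho$, as in the other terms.
A field with $Y=\nu$ on $\partial\Omega$ yields the bound on the traction used in Section \ref{sect abst}.

\item
Take $Y=x$, and add the identity obtained by multiplying \eqref{adj} by $\alpha z$, where $\alpha=1+\frac12x\cdot\nabla\log\rho$. With $\mathcal Mz=(x\cdot\nabla)z+\alpha z$, we get
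\begin{equation}\label{mult}
\frac12\int_{\partial\Omega}(x\cdot\nu)\rho\,AE:E=\frac{d}{dt}\int\rho\,\partial_tz\cdot\mathcal Mz+\mathcal E-\frac12\int\rho\big((x\cdot\nabla)A\big)E:E+\int\rho\,(AE)\nabla\alpha\cdot z .
\end{equation}
Let $c=R/\sqrt{(1-\delta)\mu}$. An integration by parts, followed by \eqref{korn} applied to $\sqrt\rho\,z$, gives
$$\int\rho|\mathcal Mz|^2=\int\rho|(x\cdot\nabla)z|^2+\int\big(\rho\alpha^2-\dive(\rho\alpha x)\big)|z|^2\le c^2\int\rho\,AE:E+C_\rho\norm{z}_{L^2}\sqrt{\mathcal E}.$$
If $\rho=1$, then $\alpha=1$ and $\rho\alpha^2-\dive(\rho\alpha x)=-2$, so we can take $C_\rho=0$.
It follows that $|\int\rho\,\partial_tz\cdot\mathcal Mz|\le c\,\mathcal E+C_\rho\norm{z}_{L^2}\sqrt{\mathcal E}$. Integrating \eqref{mult} in time, we obtain
$$\big((1-\delta)T-2c\big)\mathcal E\le C\int_0^T\!\!\int_{\partial\Omega}|(AE)\nu|^2+C_\rho\sqrt{\mathcal E}\,\sup_{0\le t\le T}\norm{z(t)}_{L^2}.$$
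The supremum is at most $C\norm{(z,\partial_tz)(0)}_{L^2\times H^{-1}}$, and $T_0=2c/(1-\delta)$. This proves \eqref{relaxed}.
\qed
\end{enumerate}

\section{The divergence equation for symmetric tensors}

The first lemma solves the equation by integrating from the outside of the torus.

\begin{lemma}\label{lem one side}
Let $\ell>0$ be small enough, and let $F$ be a smooth vector field on $\{r<\ell\}$ that vanishes for $r\le0$.
There is a smooth $\Sym$-valued field $\tau$ on $\{r<\ell\}$ such that $\dive\tau=F$ and, for every $\alpha$,
$$|\partial^\alpha\tau(x)|\le C_\alpha\max_{|\alpha'|\le|\alpha|}\ \sup_{r(x')\le r(x)}|\partial^{\alpha'}F(x')| .$$
\end{lemma}

\begin{proof}
Cover $\{r=0\}$ by finitely many open balls $U$ of the same small radius $h$.
For each of them, choose a basis of $\R^3$ made of constant unit vectors $b$ such that $b\cdot\nabla r\ge c>0$ on the concentric ball $3U$.
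Take $\ell<ch$ so small that these balls cover $\{0\le r\le\ell\}$.
By a partition of unity, we may assume that $F=\varphi\,b$, where $\varphi$ is scalar and supported in one ball $U$, and $b$ is one of its basis vectors.

For $x\in2U$ with $r(x)<\ell$, set
$$\tau(x)=\Big(\int_0^h\varphi(x-sb)\,ds\Big)\,b\otimes b ,$$
and extend $\tau$ by zero outside $2U$. This field is smooth.
The function $r$ decreases along the segment of integration, which gives the estimate.
Moreover $r(x-hb)<0$, so $\dive\tau=(\varphi(x)-\varphi(x-hb))\,b=F$.
\end{proof}

The second lemma is classical. We recall how it follows from Bogovski\u{\i}'s theorem and Belinfante's symmetrization.

\begin{lemma}\label{lem compact}
Let $\mathcal C\subset\R^3$ be a bounded connected smooth open set and $n\in\N$.
Every $F\in C_c^\infty(\mathcal C)^3$ orthogonal to $\Rig$ is the divergence of some $\tau\in C_c^\infty(\mathcal C;\Sym)$ with $\norm{\tau}_{H^{n+1}}\le C\norm{F}_{H^n}$, where $C$ depends only on $\mathcal C$ and $n$.
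\end{lemma}

\begin{proof}
By \cite[Theorem III.3.3]{Gal11}, every $\varphi\in C_c^\infty(\mathcal C)$ of mean zero is the divergence of a field in $C_c^\infty(\mathcal C)^3$ whose $H^{n+1}$ norm is at most $C\norm{\varphi}_{H^n}$.
Applying this to each component of $F$ gives a matrix field $\sigma$ with $\sum_j\partial_j\sigma_{ij}=F_i$. Next,
$$\int(\sigma_{ij}-\sigma_{ji})=\int(F_jx_i-F_ix_j)=0.$$
A second application, with $n+1$ in place of $n$, gives $\sigma_{ij}-\sigma_{ji}=\sum_k\partial_kb_{ijk}$ with $b_{jik}=-b_{ijk}$.
The tensor $G_{ijk}=\frac12(b_{ijk}-b_{ikj}-b_{jki})$ is antisymmetric in $(j,k)$ and satisfies $G_{ijk}-G_{jik}=b_{ijk}$.
Hence $\tau_{ij}=\sigma_{ij}-\sum_k\partial_kG_{ijk}$ is symmetric, has divergence $F$, and satisfies the estimate.
\end{proof}

\end{document}
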